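# The Limits of Pooling Time-Varying Graphs from Incomplete Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much is gained by learning $K$ related graphs jointly when the signals are incomplete. Each graph on $N$ nodes generates $m$ smooth Gaussian signals, each entry is observed with probability $p$, and the target is the union of the $K$ edge sets. We assume bounded Laplacian spectra, time-averaged edge weights at least $\delta$, and that nonadjacent nodes can be separated by at most $d$ nodes.

For $m\ge\max\{d,1/p\}$, we prove that the effective sample size is $K\min\{mp^2,(mp^2)^d\}$: the threshold for recovery is reached when this quantity has order $\delta^{-2}\ln N$. Thus, once $mp^2<1$, the required segment length decreases only as $K^{-1/d}$. When the graph may change after every sample and $\delta$ is fixed, the threshold is $p^{-(d+2)}\ln N$ samples, against $p^{-2}\ln N$ for a static graph. These lower bounds hold for fixed $d\ge3$, $p\le1/2$, $Km\le N^{9/10}$, small $\delta$, large $N$ and a sufficiently large constant spectral bound. A separate example on a fixed number of nodes shows that half of the exponent $d$ persists when the topology never changes and the weights drift by an arbitrarily small fraction.

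## I. Introduction

Graph learning infers a network from signals measured on its nodes. A standard model takes the signals to be Gaussian, with the graph Laplacian as precision matrix [2], [3]. In practice, the network evolves and many measurements are lost. Each version of the network then supplies little data, so it is natural to pool information over time.

Each difficulty is mild on its own. For a static, well-conditioned model, entries missing at random cost a fixed power of the observation probability $p$, whatever the degree [4], [5]. For covariance estimation the cost is $p^{-2}$ [6]. With complete data, the union of several graphical models can be recovered from short segments [7], [8]. Under incoherence and a condition on the average covariance, order $(\ln N)/K$ samples per model suffice [9].

Peng and Shen [1] treat both difficulties together. They impute the signals and estimate $K$ Laplacians under a fusion penalty. They interpret their Frobenius error bound as showing that the estimator draws on the total sample size $n=Km$. That bound also contains a factor $\tau^{-3/2}$ with $\tau<1/K$, so it leaves open how much pooling can deliver. Combining the known rates would suggest an effective sample size of $np^2$.

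We show that no estimator achieves this in general, even for the modest task of finding the union of the edge sets. An edge is certified by a polynomial of degree $d$ in the effective resistances. Time averaging does not commute with multiplication, so all $d$ factors of a monomial have to be measured before the graph changes. Our lower bound shows that this cost cannot be avoided.

**Table I. Related guarantees (degree, conditioning and edge strength fixed)**

| Work | Missing entries | Several graphs | Samples per graph |
|---|---|---|---|
| [4], [5] | yes | no | $p^{-O(1)}\ln N$ suffice |
| [7] | no | yes | order $\ln N+\ln K$ suffice |
| [9] | no | yes | order $(\ln N)/K$, under the conditions above |
| [1] | yes | yes | error upper bound, no converse |
| This paper, under Corollary 1(i) | yes | yes | order $p^{-2}\max\{\frac{\ln N}{K},(\frac{\ln N}{K})^{1/d}\}$, necessary and sufficient |

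Our contributions are the following.

1. We prove a lower bound for all estimators, for $d\ge3$, $p\le 1/2$ and $n\le N^{9/10}$ (Theorem 1). The hard graphs have bounded degree and bounded condition number.
2. We give an estimator that matches this bound in $N,K,m,p$ and $\delta$ when $m\ge\max\{d,1/p\}$. A variant matches it for bounded $m$ and fixed $\delta$ (Theorem 2).
3. We construct two fixed topologies on $2r+2$ nodes for which arbitrarily small drift of the weights raises the cost of testing from $O(p^{-2})$ samples to at least order $p^{-(r+1)}$ (Theorem 3).

The closest formulation is that of Tran, Abramenko and Jung [8], who study the union graph and a time-averaged edge strength with complete data. Our estimator uses the separator search of Anandkumar et al. [10] and the nonnegativity of partial correlations exploited by Wang, Roy and Uhler [11]. The lower bounds use Kron reduction [12] and the familiar fact that the two parity classes of a cube have the same proper marginals [13]. Theorem 3 also uses the two-lift of a signed graph [14]. To our knowledge, the rates and the constructions that force them are new.

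***Synopsis:*** Section II states the problem, Section III describes the estimator, Section IV gives the results, and Section V concludes. The appendices contain the proofs.

***Notations:*** We write $[K]=\{1,\dots,K\}$, $\mathbf L^\dagger$ for the pseudoinverse, and $\operatorname{adj}$ for the adjugate. The indicator vector of a set $U$ is $\mathbf 1_U$. KL and TV denote Kullback–Leibler divergence and total variation distance. The resistance of an edge is the reciprocal of its weight. Constants $c,C$ may change between occurrences.

## II. Signal Models and Problem Formulation

### A. Graph Signal Model

We use the model of [1] with segments of equal length. Segment $k\in[K]$ has a Laplacian $\mathbf L_k$ on $N$ nodes, with weights $w_k(i,j)=-[\mathbf L_k]_{ij}\ge0$. It produces $m$ samples
$$\mathbf y=\mathbf x+\mathbf n,\qquad \mathbf x\sim\mathcal N(\mathbf 0,\mathbf L_k^\dagger),\quad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).$$
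For each sample we see a set $O$ and the entries $\mathbf y_O$, where $O$ contains each node independently with probability $p$. All signals, noises and masks are independent. The segment boundaries, $p$ and $\sigma$ are known, and $n=Km$.

### B. Problem Formulation

Let $\bar w=K^{-1}\sum_kw_k$. The *union graph* $G$ has the edges $\{i,j\}$ with $\bar w(i,j)>0$. Its edge set is the joint support used in the error analysis of [1]. We take $N\ge d+2$.

**Assumption 1.** Every $\mathbf L_k$ is the Laplacian of a connected graph, and its nonzero eigenvalues lie in $[1/\lambda,\lambda]$.

**Assumption 2.** Any two nonadjacent nodes of $G$ can be disconnected by deleting at most $d$ other nodes.

**Assumption 3.** Every edge of $G$ has $\bar w(i,j)\ge\delta$.

Assumption 2 holds, for example, if $G$ has maximum degree at most $d$. Let $\mathcal C(d,\lambda,\delta)$ be the set of sequences satisfying all three assumptions. The task is to recover $G$ exactly, with $d,\lambda,\delta$ known.

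## III. Learning the Union Graph via Pooled Cofactors

### A. A Nonnegative Edge Certificate

Fix nodes $i,j$, a set $S$ of $d$ other nodes, and one node $s\in S$. Put $T=S\cup\{i,j\}$. Let $\boldsymbol\Sigma_k$ be the covariance of $(x_v-x_s)_{v\in T\setminus\{s\}}$ in segment $k$. In terms of that segment's effective resistances $R_{uv}=\mathbb E(x_u-x_v)^2$,
$$[\boldsymbol\Sigma_k]_{uv}=\tfrac12(R_{us}+R_{vs}-R_{uv}).\tag{1}$$

**Proposition 1.** *Under Assumption 1,*
$$\boldsymbol\Sigma_k\succeq\mathbf I/\lambda,\qquad \lambda^{-(d+1)}\le\det\boldsymbol\Sigma_k\le(2\lambda)^{d+1},\qquad -[\boldsymbol\Sigma_k^{-1}]_{ij}\ge w_k(i,j).$$
*If $S$ separates $i$ from $j$ in $G$, then $[\boldsymbol\Sigma_k^{-1}]_{ij}=0$ for every $k$.*

The proof is in Appendix A. Positive multiples of $-[\boldsymbol\Sigma_k^{-1}]_{ij}$ can therefore be averaged over time without cancellation.

### B. Estimation Algorithm

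We use one of two statistics, each with a threshold $\theta$.

*(1) Cofactor statistic, for $m\ge d$.* Let $\ell=\min\{\lfloor m/d\rfloor,\lceil p^{-2}\rceil\}$. From each segment take $\lfloor m/(d\ell)\rfloor$ disjoint windows, each made of $d$ slots of $\ell$ samples. In each slot, set $\hat R_{uu}=0$ and, for $u\ne v$,
$$\hat R_{uv}=\frac1{\ell p^2}\sum_{\text{samples in the slot}}\mathbb 1\{u,v\in O\}\big((y_u-y_v)^2-2\sigma^2\big).$$
Form $\hat{\boldsymbol\Sigma}$ by (1), using a different slot for each of the $d$ rows other than row $j$. Each window gives
$$Z=-[\operatorname{adj}\hat{\boldsymbol\Sigma}]_{ij},\qquad \theta=\delta\lambda^{-(d+1)}.\tag{2}$$
Row $j$ does not enter this cofactor.

*(2) Single-sample statistic, for any $m$.* Let $\mathbf u=(y_v-y_s)_{v\in T\setminus\{s\}}$ and $\theta=\delta(2\lambda)^{-(d+1)/2}$. Each sample gives
$$Z=-\frac{\mathbb 1\{T\subseteq O\}}{p^{d+2}(2\pi)^{(d+1)/2}}\int_{\|\boldsymbol\xi\|\le\rho}\xi_i\xi_j\cos(\boldsymbol\xi^\top\mathbf u)\,e^{\sigma^2(\|\boldsymbol\xi\|^2+(\mathbf 1^\top\boldsymbol\xi)^2)/2}\,d\boldsymbol\xi,\tag{3}$$
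where $\rho$ is chosen so that
$$\int_{\|\boldsymbol\xi\|>\rho}\|\boldsymbol\xi\|^2e^{-\|\boldsymbol\xi\|^2/(2\lambda)}\,d\boldsymbol\xi\le\theta/8.$$
This is a deconvolution estimate [15] of a mixed derivative of the density at zero.

**Algorithm 1.** Let $V$ be the bound on $\mathbb EZ^2$ given in Appendix C.

1. For every pair $\{i,j\}$ and every $S$, clip the statistics to $[-8V/\theta,8V/\theta]$.
2. Average the clipped statistics over all segments.
3. Declare $\{i,j\}$ an edge if the average exceeds $\theta/2$ for every $S$.

### C. Complexity Analysis

For fixed $d$, the cofactor version takes $O(nN^{d+2})$ arithmetic operations. The single-sample version takes the same order of evaluations of (3).

## IV. Theoretical Guarantees

### A. Minimax Sample Complexity

**Theorem 1 (Lower bound).** *For every $d\ge3$ there are positive constants $c,\delta_0,\lambda_0,N_0$, depending only on $d$, with the following property. Let $N\ge N_0$, $\lambda\ge\lambda_0$, $0<\delta\le\delta_0$, $0<p\le1/2$, $\sigma\ge0$ and $n\le N^{9/10}$. Suppose that*
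$$\delta^2\,np^2\min\{1,\,p+mp^2\}^{d-1}\le c\ln N\tag{4}$$
*or that*
$$K(mp)^{d+2}\le c\ln N.\tag{5}$$
*Then every estimator has $\mathbb P(\hat G\ne G)\ge1/2$ for some sequence in $\mathcal C(d,\lambda,\delta)$ whose union graph has maximum degree at most $d+2$.*

*Proof:* See Appendix B.

**Theorem 2 (Upper bound).** *Let $d\ge1$. For every sequence in $\mathcal C(d,\lambda,\delta)$, Algorithm 1 returns $G$ with probability at least $1-1/N$ in each of the following cases.*

*(i) It uses (2), $m\ge d$, and $\delta^2np^2\min\{1,mp^2\}^{d-1}\ge C\ln N$, where $C=C(d,\lambda,\sigma)$.*

*(ii) It uses (3) and $np^{d+2}\ge C'\ln N$, where $C'=C'(d,\lambda,\sigma,\delta)$.*

*Proof:* See Appendix C.

**Corollary 1.** *Assume the parameter ranges of Theorem 1, and put $\Lambda=\delta^{-2}\ln N$.*

*(i) Let $m\ge\max\{d,1/p\}$ and*
$$m^\ast=p^{-2}\max\big\{\Lambda/K,\ (\Lambda/K)^{1/d}\big\}.$$
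*The minimax error probability is at least $1/2$ if $m\le cm^\ast$, and at most $1/N$ if $m\ge Cm^\ast$. The constants depend only on $d,\lambda,\sigma$.*

*(ii) For fixed $m$ and $\delta$, the same conclusions hold when $n\le cp^{-(d+2)}\ln N$ and $n\ge Cp^{-(d+2)}\ln N$, respectively. The constants may now also depend on $m$ and $\delta$.*

*Proof:* If $m\ge1/p$, then $p+mp^2\le2mp^2$. Both (4) and Theorem 2(i) then compare $K\min\{mp^2,(mp^2)^d\}$ with $\Lambda$, up to constants. Solving for $m$ gives (i). Part (ii) follows from (5) and Theorem 2(ii). $\square$

**Remark 1.** Pooling is fully efficient while $K\le\Lambda$. Beyond that point, and while $m\ge\max\{d,1/p\}$, halving $m^\ast$ takes $2^d$ times as many graphs. The limit applies to the estimator of [1] with any fusion matrix and any tuning. Indeed, any method that estimates the time-averaged Laplacian with entrywise error below $\delta/2$ recovers $G$ by thresholding.

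**Remark 2.** The hard instances are well conditioned, and the lower bound holds without noise and with known change points. For the smaller class of union graphs with maximum degree at most $\Delta$, where $\Delta\ge5$, the two theorems place the exponent of $mp^2$ between $\Delta-2$ and $\Delta$.

### B. Fixed Topology with Small Drift

The instances of Theorem 1 are large, and their edges appear and disappear. Neither feature is needed for the exponent to grow.

**Theorem 3.** *Let $r\ge2$ and $\eta>0$. There are distinct graphs $G_0,G_1$ on $2r+2$ nodes and finite families $\mathcal F_0,\mathcal F_1$ of Laplacians, depending only on $r$ and $\eta$, such that:*

*(i) Every member of $\mathcal F_a$ has exactly the edges of $G_a$ and satisfies Assumption 1 with $\lambda=4$.*

*(ii) Within each family, the weight of any edge varies by a factor of at most $1+\eta$.*

*(iii) For all $K,m,p,\sigma$ with $np^2(p+mp^2)^{r-1}\le c_r$, every test between $\mathcal F_0^K$ and $\mathcal F_1^K$ errs with probability at least $1/4$ on some sequence. Here $c_r>0$ depends only on $r$.*

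*Proof:* See Appendix D.

**Remark 3.** For a constant sequence, $O(p^{-2})$ samples suffice, with a constant depending on $r,\eta,\sigma$. One estimates the resistances and picks the nearest of the finitely many candidates. If the weights may move by one percent between samples ($m=1$, $\eta=0.01$), at least order $p^{-(r+1)}$ samples are needed. The separator size in this example is $2r$.

## V. Conclusion

For union-graph recovery with $m\ge\max\{d,1/p\}$, in the ranges of Theorem 1, the total sample size $n$ is worth $np^2\min\{1,mp^2\}^{d-1}$ complete samples, up to constants. No choice of fusion penalty improves this worst-case order.

Three questions remain. For $1\ll m\ll1/p$ and fixed $\delta$, our bounds on $n$ can differ by a factor of order $1/p$. We have not proved the exact exponent for $n>N^{9/10}$. For fixed topologies, we have proved only half of it.

## Appendix A. Proof of Proposition 1

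We first record the standard facts about Kron reduction [12].

**Lemma 1.** *Let $\mathbf L$ be a connected Laplacian, $T$ a set of at least two nodes, and $H$ its complement. The Schur complement $\mathbf L_{TT}-\mathbf L_{TH}\mathbf L_{HH}^{-1}\mathbf L_{HT}$ is a connected Laplacian. Its weight on $\{u,v\}$ is*
$$\sum_{\text{walks}}\frac{\text{product of the edge weights}}{\text{product of the weighted degrees of the interior nodes}},\tag{6}$$
*summed over walks from $u$ to $v$ with all interior nodes in $H$. If $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf L^\dagger)$ and $s\in T$, deleting row and column $s$ from this Laplacian gives the precision matrix of $(x_v-x_s)_{v\in T\setminus\{s\}}$.*

*Proof:* The Schur complement annihilates $\mathbf 1$ because $\mathbf L$ does. Write $\mathbf L_{HH}=\mathbf D-\mathbf W$, with $\mathbf D$ its diagonal. By connectivity, $\mathbf L_{HH}^{-1}=\sum_{q\ge0}(\mathbf D^{-1}\mathbf W)^q\mathbf D^{-1}$. This gives (6), and hence connectivity of the reduced graph. The vector $(x_v-x_s)_{v\ne s}$ has precision $\mathbf L$ with row and column $s$ deleted. Marginalizing over $H$ takes the Schur complement. $\square$

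*Proof of Proposition 1:* A combination $\sum_v\xi_v(x_v-x_s)$ equals $\mathbf a^\top\mathbf x$ with $\mathbf a\perp\mathbf 1$ and $\|\mathbf a\|\ge\|\boldsymbol\xi\|$. Hence $\boldsymbol\Sigma_k\succeq\mathbf I/\lambda$, which also gives the lower determinant bound. The diagonal entries are at most $2\lambda$, so Hadamard's inequality gives the upper bound.

By Lemma 1, $-[\boldsymbol\Sigma_k^{-1}]_{ij}$ equals (6). That sum has nonnegative terms and includes $w_k(i,j)$. It is empty if $S$ separates $i$ from $j$. $\square$

## Appendix B. Proof of Theorem 1

### B.1 Hidden Switches

Consider centered Gaussian laws with covariances $\boldsymbol\Sigma(\varepsilon)$, indexed by $q$ binary *switches* $\varepsilon_u$. For each switch $u$, designate certain observed sets as *exposing* $u$. We require that flipping $\varepsilon_u$ leaves $\boldsymbol\Sigma(\varepsilon)_{OO}$ unchanged whenever $O$ does not expose $u$.

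Let $Q_0,Q_1$ be the laws of $m$ masked samples sharing one $\varepsilon$, drawn uniformly from one or the other parity class. Let $\nu_u$ count the samples that expose $u$.

**Lemma 2.**

*(i) $\mathrm{TV}(Q_0,Q_1)\le\mathbb E\prod_u\nu_u$.*

*(ii) Suppose that any two of the Gaussians differing only in switch $1$ have KL divergence at most $\beta$. Then $\mathrm{KL}(Q_1\|Q_0)\le\beta\,\mathbb E\prod_u\nu_u$.*

*(iii) Suppose that, for every nonempty set $B$ of switches, one sample exposes all of $B$ with probability at most $ap^{|B|+1}$. Then*
$$\mathbb E\prod_u\nu_u\le C(a,q)\,mp^2(p+mp^2)^{q-1}.$$

*Proof:* Condition on the masks. If $\nu_u=0$, flipping $u$ is a bijection between the parity classes that preserves the law of the observations. So the conditional laws agree unless $\prod_u\nu_u\ge1$. This proves (i).

When $\prod_u\nu_u\ge1$, pair the two classes by flipping switch $1$. Joint convexity and data processing bound the conditional divergence by $\beta\nu_1\le\beta\prod_u\nu_u$. This proves (ii).

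For (iii), expand $\prod_u\nu_u$ as a sum over maps from switches to samples. Group the maps by the partition $\pi$ of the switches that they induce. Independence of the masks gives
$$\mathbb E\prod_u\nu_u\le\sum_\pi\prod_{B\in\pi}map^{|B|+1}=p^q\sum_\pi(amp)^{|\pi|}\le Cp^q\,mp\,(1+mp)^{q-1}.\qquad\square$$

### B.2 Reduction to a Small Graph

A *gadget* is a connected weighted graph on $\{g,0,1,\dots,d+1\}$, with root $g$. Its *pinned covariance* $\boldsymbol\Sigma$ is the covariance of $(x_u-x_g)_{u=0}^{d+1}$.

**Lemma 3.** *Let $d\ge3$, $\delta\le1$, $p\le1/2$ and $n\le N^{9/10}$. Let $\mathcal F_0,\mathcal F_1$ be families of at most $2^{d+1}$ gadgets each, such that:*

*(a) all pinned covariances have spectrum in $[1/\kappa,\kappa]$;*

*(b) all nonzero weights are at least $2^{d+2}\delta$;*

*(c) the union graphs of the two families differ, satisfy Assumption 2, and give $g$ degree one;*

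*(d) either both families are singletons or $K\ge2^{d+5}\ln N$.*

*Let $Q_a$ be the law of $m$ masked $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ samples from one uniformly chosen member of $\mathcal F_a$. If*
$$K\cdot\mathrm{KL}(Q_1\|Q_0)\le\tfrac1{100}\ln N,\tag{7}$$
*then the conclusion of Theorem 1 holds for $N\ge N_0(d,\kappa)$ and $\lambda\ge\lambda_0(d,\kappa)$.*

*Proof:* Put $M=\lceil N^{1/20}\rceil$ and $b=N-(d+2)M$. Take a unit-weight *backbone* on $b$ nodes with maximum degree three, whose Laplacian $\mathbf L_B$ has spectral gap at least an absolute constant $\gamma>0$. Such a graph exists for all large $b$. Indeed, cubic graphs with edge expansion bounded below exist for all large even orders [16]. For odd $b$, subdivide one edge. Cheeger's inequality then gives the gap.

Designate $M$ backbone nodes as roots. Under hypothesis $h\in[M]$, attach a uniformly chosen gadget at each root, independently over roots and segments. Use $\mathcal F_1$ at root $h$ and $\mathcal F_0$ elsewhere. Hypothesis $0$ uses $\mathcal F_0$ everywhere.

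*Step 1: representing the signal.* Let $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf L_B^\dagger)$. Let $\mathbf J$ extend a backbone vector by copying each root's value to its gadget. Let $\boldsymbol\zeta$ vanish on the backbone and consist of independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors on the gadgets. With $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^\top/N$, the signal has the law of
$$\mathbf x=\mathbf P(\mathbf J\mathbf z+\boldsymbol\zeta).\tag{8}$$
To see this, note that $(\mathbf z,\boldsymbol\zeta)\mapsto\mathbf x$, with $\mathbf z\perp\mathbf 1$, is a linear bijection onto $\mathbf 1^\perp$. Under it, $\mathbf x^\top\mathbf L_k\mathbf x$ splits into $\mathbf z^\top\mathbf L_B\mathbf z$ and the pinned quadratic forms of the gadgets.

*Step 2: membership in the class.* By (8), $\|\mathbf L_k^\dagger\|\le(d+3)/\gamma+\kappa$. The splitting of the quadratic form gives $\|\mathbf L_k\|\le6+(d+3)\kappa$. So Assumption 1 holds for $\lambda\ge\lambda_0$.

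By (d) and Chernoff's bound, every member of the relevant family occurs at every root in at least $K/2^{d+2}$ segments, except with probability at most $2^{d+1}MN^{-2}$. On this event the union graph is a fixed graph $G_h$, and (b) gives Assumption 3. By (c), the graphs $G_h$ are distinct and have maximum degree at most $d+2$.

Two nonadjacent backbone nodes are separated by the at most three backbone neighbors of one of them. Two nonadjacent nodes of one gadget are handled by (c). Every other pair is separated by a root. So Assumption 2 holds.

*Step 3: removing the centering.* The projection in (8) spreads information about a gadget to all nodes. We show that this effect is negligible. Define
$$\mathbf x'=\mathbf P\mathbf J\mathbf z+\boldsymbol\zeta=\mathbf x+\alpha\mathbf 1,\qquad \alpha=\mathbf 1^\top\boldsymbol\zeta/N.$$
For one sample, let $U$ be the set of unobserved backbone nodes that are not roots. For large $N$ we have $b-M\ge3N/4$. Since $p\le1/2$, Hoeffding's inequality gives $|U|\ge N/4$ except with probability $e^{-N/32}$. On that event, define the backbone vector
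$$\mathbf f=-\frac N{|U|}\Big(\mathbf 1_U-\frac{|U|}b\mathbf 1\Big).$$
Then $\mathbf f\perp\mathbf 1$, the vector $\mathbf P\mathbf J\mathbf f$ equals $1$ outside $U$, and
$$\mathbf f^\top\mathbf L_B\mathbf f\le3N^2/|U|\le12N.$$

On the observed entries, replacing $\mathbf x$ by $\mathbf x'$ is therefore the same as replacing $\mathbf z$ by $\mathbf z+\alpha\mathbf f$. Conditionally on the gadgets, the masks and all vectors $\boldsymbol\zeta$, this shift has KL divergence at most $6N\alpha^2$ per sample. Moreover, $\mathbb E\alpha^2\le\kappa(d+2)M/N^2$. By the inequalities of Pinsker and Jensen, the data sets generated by $\mathbf x$ and $\mathbf x'$ are within total variation
$$ne^{-N/32}+\sqrt{3\kappa(d+2)nM/N}=o(1),$$
uniformly in $h$.

*Step 4: Fano's inequality.* Let $P'_h$ be the law of the data generated by $\mathbf x'$. These data are a function of the masked vectors $\boldsymbol\zeta$ and of independent variables whose law does not depend on $h$. Hence
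$$\mathrm{KL}(P'_h\|P'_0)\le K\cdot\mathrm{KL}(Q_1\|Q_0)\le\tfrac15\ln M.$$
By Fano's inequality, a uniform $h\in[M]$ is identified with probability at most $1/5+\ln2/\ln M$. By Step 3, the bound for the true data is $1/5+o(1)$.

Suppose an estimator succeeded with probability above $1/2$ on every class member of degree at most $d+2$. By Step 2, it would identify $h$ with probability at least $1/2-o(1)$. This is a contradiction for large $N$. $\square$

### B.3 Two Gadget Families

Both families are Kron reductions of trees. By (6), two retained nodes are adjacent exactly when the tree path between them contains no other retained node.

**First family.** Let $t=2^{d+2}9^d\delta$, and take $\delta_0$ small enough that $t\le1/2$. Put $t_1=t$ and $t_u=1/2$ for $u\ne1$. The switches are $\varepsilon_1,\dots,\varepsilon_d$, and we set $\varepsilon_0=\varepsilon_{d+1}=0$.

Form a path $g,s_0,\dots,s_{d+1}$ in which $s_u$ lies at resistance distance $u+1-t_u\varepsilon_u$ from $g$.

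- If $\varepsilon_u=0$, node $u$ is $s_u$ itself.
- If $\varepsilon_u=1$, node $u$ is a new leaf joined to $s_u$ by resistance $t_u$.

Reduce this tree to $\{g,0,\dots,d+1\}$. Signal increments on the edges of a tree are independent, with variances equal to the resistances. Therefore
$$\Sigma_{uu}=u+1,\qquad \Sigma_{uv}=u+1-t_u\varepsilon_u\quad(u<v).\tag{9}$$

For each $\varepsilon$, this matrix is continuous in $t\in[0,1/2]$ and positive definite. At $t=0$ it coincides with the matrix for $\varepsilon_1=0$. Compactness gives (a), with $\kappa$ depending only on $d$.

Every tree weight is at least $2/3$. Each eliminated node has weighted degree at most $6$, except that $s_1$ has degree at most $4+1/t\le3/t$. Keeping only the simple path in (6), every nonzero reduced weight is at least
$$\tfrac23\cdot\tfrac{2t}9\cdot9^{-(d-1)}\ge9^{-d}t.$$
This gives (b).

The root is adjacent only to node $0$. Nodes $u<v$ are adjacent exactly when all switches strictly between them equal $1$. Thus $\{0,d+1\}$ is an edge only in the all-ones state. Every other pair in $\{0,\dots,d+1\}$ leaves a switch unconstrained, so it is an edge in some state of each parity.

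Let $\mathcal F_1$ be the parity class of the all-ones state and $\mathcal F_0$ the other class. Apart from the pendant root, their union graphs are the complete graph on $d+2$ nodes and that graph minus one edge. This gives (c).

By (9), we may say that $O$ exposes $u$ when it contains $u$ and some $v>u$. A nonempty set $B$ of switches is then exposed with probability at most $dp^{|B|+1}$.

For covariances satisfying (a), Taylor's formula for $-\ln\det$ bounds the Gaussian KL divergence by $\kappa^2\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_F^2/4$. Flipping switch $1$ changes $2d$ entries by $t$, so we may take $\beta\le C\delta^2$. Lemma 2 gives
$$\mathrm{KL}(Q_1\|Q_0)\le C\delta^2mp^2(p+mp^2)^{d-1}.\tag{10}$$

We also use the singleton families $\mathcal F_1=\{(1,\dots,1)\}$ and $\mathcal F_0=\{(0,1,\dots,1)\}$. The latter graph is a clique with a pendant path, so (a)–(d) hold. Only samples exposing switch $1$ distinguish the two, and so
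$$\mathrm{KL}(Q_1\|Q_0)\le\beta\,\mathbb E\nu_1\le C\delta^2mp^2.\tag{11}$$

**Second family.** Start with a path $s_0,\dots,s_{d+1}$. For $u\in[d]$, join a new node $s'_u$ to $s_u$. Then join new leaves $s'_0$, $g$ and $s'_{d+1}$ to $s'_1$, $s'_2$ and $s'_d$, respectively. These three attachment points are distinct because $d\ge3$. All weights are $1$.

There are now $d+2$ switches. Place node $u\in\{0,\dots,d+1\}$ at $s_u$ if $\varepsilon_u=0$ and at $s'_u$ if $\varepsilon_u=1$. Reduce the tree to these nodes and $g$.

The family is finite, which gives (a) and $\beta\le C$. There are $d+2$ eliminated nodes, each of degree at most three. So all nonzero weights are at least $3^{-(d+2)}$, and (b) holds for small $\delta_0$.

The root is adjacent only to node $2$. If $\varepsilon_0=1$, node $0$ is adjacent only to node $1$. If $\varepsilon_{d+1}=1$, node $d+1$ is adjacent only to node $d$. Hence $\{0,d+1\}$ is an edge only in the state $(0,1,\dots,1,0)$.

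Every other pair $\{u,v\}$ of non-root nodes is also an edge in that state. It remains one after flipping a switch in $\{0,d+1\}\setminus\{u,v\}$. Thus, on the non-root nodes, the two parity classes again give a complete graph and a complete graph minus one edge. This gives (c).

The tree is fixed, so $\boldsymbol\Sigma_{OO}$ depends only on the switches in $O$. We may therefore say that $O$ exposes $u$ when $u\in O$. The counts $\nu_u$ are independent with mean $mp$, and Lemma 2(ii) gives
$$\mathrm{KL}(Q_1\|Q_0)\le C(mp)^{d+2}.\tag{12}$$

### B.4 Completion of the Proof

By (11), there is $c_1=c_1(d)>0$ such that the singleton families satisfy (7) whenever $\delta^2np^2\le c_1\ln N$. In that case Lemma 3 proves the theorem.

Suppose instead that $\delta^2np^2>c_1\ln N$, and take $c\le c_1$. If $mp^2\ge1$, either (4) or (5) would imply $\delta^2np^2\le c\ln N$. Hence $mp^2<1$, and
$$K>c_1\delta^{-2}\ln N\ge2^{d+5}\ln N$$
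for small $\delta_0$. So (d) holds.

Under (4), we must also have $p+mp^2<1$, and (10) gives (7) for small $c$. Under (5), the bound (12) gives (7) for small $c$. Lemma 3 applies in both cases. $\square$

## Appendix C. Proof of Theorem 2

Fix $\{i,j\}$ and $S$. Suppose the algorithm uses $W$ independent statistics with $\mathbb EZ^2\le V$. Suppose also that their average expectation is within $\theta/8$ of a number $\mu$, where $\mu\ge\theta$ if $\{i,j\}$ is an edge and $\mu=0$ if $S$ separates the pair.

Clipping at $8V/\theta$ changes each expectation by at most $\theta/8$. By Bernstein's inequality, the clipped average is within $\theta/8$ of its expectation, except with probability at most $2\exp(-W\theta^2/(214V))$. It is then within $3\theta/8$ of $\mu$.

There are at most $N^{d+2}/2$ choices of pair and set. Every nonedge has a separator of size exactly $d$, since separators can be enlarged. So the algorithm succeeds with probability at least $1-1/N$ provided
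$$W\theta^2/V\ge214(d+3)\ln N.\tag{13}$$

*Case (i).* Each $\hat R_{uv}$ is unbiased. Gaussian fourth moments and $\ell p^2\le2$ give
$$\mathbb E\hat R_{uv}^2\le4\lambda^2+\frac{C}{\ell p^2}\le\frac{C}{\ell p^2}.$$
The cofactor is multilinear in $d$ independent rows. Therefore
$$\mathbb EZ=-\det(\boldsymbol\Sigma_k)[\boldsymbol\Sigma_k^{-1}]_{ij},\qquad \mathbb EZ^2\le V:=C(\ell p^2)^{-d}.$$
Every segment contributes the same number of windows. By Proposition 1, the average expectation itself has the properties required of $\mu$.

Finally, $W\ge n/(2d\ell)$ and $\ell p^2\ge\min\{1,mp^2\}/(2d)$. Hence
$$W/V\ge c\,np^2\min\{1,mp^2\}^{d-1},$$
and (13) follows.

*Case (ii).* The vector $\mathbf u$ has covariance $\boldsymbol\Sigma_k+\sigma^2(\mathbf I+\mathbf 1\mathbf 1^\top)$, so
$$\mathbb EZ=-(2\pi)^{-(d+1)/2}\int_{\|\boldsymbol\xi\|\le\rho}\xi_i\xi_j\,e^{-\boldsymbol\xi^\top\boldsymbol\Sigma_k\boldsymbol\xi/2}\,d\boldsymbol\xi.$$
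Over the whole space, the right side equals $-\det(\boldsymbol\Sigma_k)^{-1/2}[\boldsymbol\Sigma_k^{-1}]_{ij}$. Since $\boldsymbol\Sigma_k\succeq\mathbf I/\lambda$, the truncation error is at most $\theta/8$.

Take $\mu$ to be the average over $k$ of the untruncated values. Proposition 1 gives the required properties. The integral in (3) is bounded in terms of $d,\lambda,\sigma,\delta$, so we may take $V=C'p^{-(d+2)}$. With $W=n$, condition (13) follows. $\square$

## Appendix D. Proof of Theorem 3

Let $N=2r+2$. Label the nodes $(u,\alpha)$, with group $u\in\{0,\dots,r\}$ and $\alpha=\pm1$. Let $\mathbf F$ have the orthonormal columns
$$\mathbf f_u=(\mathbf e_{(u,+)}-\mathbf e_{(u,-)})/\sqrt2.$$
Let $\mathbf A$ be the adjacency matrix of the path $0,\dots,r$. For small $t>0$, put $\boldsymbol\Omega=(\mathbf I-t\mathbf A)^{-1}$ and $\omega=\Omega_{0r}$. The Neumann series shows that $\omega>0$.

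Define a Laplacian $\mathbf L_\circ$ by giving every pair weight $1/N$, with two exceptions:

- the four pairs between groups $0$ and $r$ have weight $\omega/2$;
- the pair inside group $0$ and the pair inside group $r$ have weight $2/N-\omega/2$.

For each node, twice its within-group weight plus its remaining weights equals $1$. Also, each node outside a group has equal weights to the two members of that group. Hence $\mathbf L_\circ\mathbf F=\mathbf F$.

For $\varepsilon\in\{0,1\}^r$, let $\mathbf D$ be diagonal with $D_{uu}=(-1)^{\varepsilon_1+\dots+\varepsilon_u}$ and $D_{00}=1$. Set
$$\mathbf L(\varepsilon)=\mathbf L_\circ+\mathbf F(\mathbf D\boldsymbol\Omega\mathbf D-\mathbf I)\mathbf F^\top.$$
This matrix is symmetric with zero row sums. Its weight between $(0,\alpha)$ and $(r,\alpha')$ is
$$\tfrac\omega2(1-\alpha\alpha'D_{rr})\in\{0,\omega\}.$$
These four weights depend only on the parity of $\varepsilon$, and the two parities delete different pairs of edges. Every other weight tends, as $t\to0$, to $1/N$ or $2/N$, with a limit independent of $\varepsilon$.

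The limiting Laplacian is the identity on the range of $\mathbf F$. On vectors constant within groups, it acts as $2/N$ times the Laplacian of the complete graph on $r+1$ nodes minus one edge. Its nonzero eigenvalues are therefore $1$ and $(r-1)/(r+1)\ge1/3$. For small $t$, the two parity classes thus satisfy (i) and (ii).

On the range of $\mathbf F$, the matrix $\mathbf L(\varepsilon)$ acts as $\mathbf D\boldsymbol\Omega\mathbf D$. On the orthogonal complement it agrees with $\mathbf L_\circ$. Consequently
$$\mathbf L(\varepsilon)^\dagger=\mathbf L_\circ^\dagger-t\sum_{u=1}^r(-1)^{\varepsilon_u}\big(\mathbf f_{u-1}\mathbf f_u^\top+\mathbf f_u\mathbf f_{u-1}^\top\big).$$

We may say that $O$ exposes $u$ when it meets both groups $u-1$ and $u$. A nonempty set $B$ of switches involves at least $|B|+1$ groups, so it is exposed with probability at most $(2p)^{|B|+1}\le2^{r+1}p^{|B|+1}$.

Draw the $K$ graphs independently and uniformly from one parity class. By Lemma 2(i) and (iii), the data laws for the two classes are within total variation
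$$C_r\,Kmp^2(p+mp^2)^{r-1}.$$
Adding noise cannot increase this distance. For $c_r=1/(2C_r)$ it is at most $1/2$, so every test has average error at least $1/4$. This proves (iii). $\square$
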